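# A Sharp Cube-Root Lower Bound for the Det-Grad Functional of Planar Stokes Flow Past Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simon and Notsu optimize an obstacle in a planar Stokes channel flow using two measures of vorticity, the enstrophy $E$ and the det-grad functional $D$. The second is designed to ignore shear, and $D\le E/4$ is immediate. We prove the optimal converse. Consider unforced flow with Poiseuille inflow and do-nothing outflow past at most $N$ Lipschitz obstacles, kept a fixed distance from the inlet and at least $3/2$ channel widths from the outlet. Then $E\le CN^2D^3+C_N$, where $C$ is independent of $N$ and neither constant depends on the shapes or on the gaps between them. Explicit obstacles of prescribed area show that the exponent $3$ and the factor $N^2$ are both optimal. A single obstacle of bounded perimeter realizes, up to constant factors, every large pair with $E^{1/3}\le D\le E$. The examples also show that the perimeter-penalized problem has optimal value of order $-\delta^{-3}$ when the clearance $\delta$ from the walls is small.

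## Introduction

To design a shape that creates or suppresses vortices, one must first decide how to measure them. Simon and Notsu [9] consider a Stokes flow $\boldsymbol u$ in a channel with an obstacle and minimize, over fluid domains $\Omega$ of given area,
$$
\mathcal G(\Omega)=\alpha P(\Omega)-\frac{\gamma_1}{2}E(\Omega)-\gamma_2D(\Omega).
$$
Here $P$ is the perimeter of the obstacle and
$$
E(\Omega)=\int_\Omega|\nabla\times\boldsymbol u|^2,\qquad D(\Omega)=\int_\Omega h(\det\nabla\boldsymbol u),\qquad h(t)=\frac{(t^+)^3}{t^2+1}.
$$
The det-grad functional $D$ goes back to Hintermüller, Kunisch, Spasov and Volkwein [3] and to Kasumba and Kunisch [4]. It is used because a parallel shear flow can have a large curl while its gradient has zero determinant. The two functionals are compared numerically in [4, 9], and the existence theorem of [9] uses an upper bound for $D$ by the squared $H^1$ norm of the velocity. We know of no earlier estimate in the opposite direction.

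This paper asks how far an obstacle can separate the two functionals. One might hope to squeeze the fluid through a long straight gap, making $E$ large while $D$ stays bounded. This turns out to be impossible, because the fluid has to enter and leave the gap.

**Convention.** The channel is $Q=(0,L)\times(0,1)$, and we fix $0<a<b:=L-3/2$. An *obstacle* is the closure of a Lipschitz Jordan domain and is contained in $[a,b]\times(0,1)$. For $N\ge1$, the class $\mathcal O_N$ consists of the domains $\Omega=Q\setminus K$, where $K$ is a union of at most $N$ disjoint obstacles. There is no body force, and the inflow is parabolic with unit flux. No uniformity is assumed for the Lipschitz constants or the gaps. The initial geometry computed in [9], with $L=2$, is of this type.

In this setting we show that
$$
4D(\Omega)\le E(\Omega)\le CN^2D(\Omega)^3+C_N\qquad(\Omega\in\mathcal O_N).
$$
Neither exponent of $D$ can be improved, and neither can the factor $N^2$. Thus, for a bounded number of obstacles, a large curl functional forces a large det-grad functional, and the guaranteed rate is exactly the cube root.

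Several ingredients have classical origins.

- Our starting identity is the double divergence form of the Hessian determinant; see [6].
- The Hölder estimate we draw from it is an analogue of Aleksandrov's estimate for convex functions. Oscillation bounds by the Hessian determinant without convexity are treated in [8, 11].
- The weighted energy estimates follow the Saint-Venant method of Knowles [5].
- That planar Dirichlet conditions survive limits when the number of obstacles is bounded is an idea of Šverák [10].
- The cubic profile in our examples is the usual lubrication approximation; see [2, 7, 12] for estimates in thin gaps.

The versions we need are proved below.

Section 1 sets up the equations and shows that $D$ controls the stream function. Section 2 proves the cubic bound with a factor $N^4$. Section 3 lowers this factor to $N^2$ by a blow-up analysis. Section 4 gives the examples and their consequences for the optimization problem. We close with the remaining questions.

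## 1. Preliminaries

### 1.1. Governing equations and the stream function

Write $z=(x,y)$. Let $\Gamma_{\rm in}$, $\Gamma_{\rm out}$ and $\Gamma_{\rm w}$ be the left side, the right side and the two horizontal sides of $Q$. The state solves
$$
\begin{cases}
-\nu\Delta\boldsymbol u+\nabla p=0,\quad\operatorname{div}\boldsymbol u=0&\text{in }\Omega,\\
\boldsymbol u=(6y(1-y),0)&\text{on }\Gamma_{\rm in},\\
\boldsymbol u=0&\text{on }\Gamma_{\rm w}\cup\partial K,\\
-p\boldsymbol n+\nu\partial_{\boldsymbol n}\boldsymbol u=0&\text{on }\Gamma_{\rm out}.
\end{cases}
$$
Unless stated otherwise, constants $c,C>0$ depend only on $a$ and $L$. We write $X\asymp Y$ for $cY\le X\le CY$.

Let $S(y)=3y^2-2y^3$ on $[0,1]$, extended by $0$ for $y<0$ and by $1$ for $y>1$. Extend $\boldsymbol u$ by zero to $K$ and write $\boldsymbol u=(\psi_y,-\psi_x)$, with $\psi=0$ on the lower wall. The weak formulation says that $\psi$ minimizes $\int_Q|\nabla^2\phi|^2$ over
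$$
\mathcal A=\{\phi\in H^2(Q):\ \phi=S,\ \nabla\phi=\nabla S\text{ on }\Gamma_{\rm in}\cup\Gamma_{\rm w},\ \phi\text{ is constant on each obstacle}\}.
$$
Equivalently,
$$
\int_Q\nabla^2\psi:\nabla^2\varphi=0\qquad\text{for all }\varphi\in\mathcal A-\psi. \tag{1.1}
$$
In particular, $\psi$ is biharmonic in $\Omega$.

We have $\det\nabla\boldsymbol u=\det\nabla^2\psi$ and $4\det\nabla^2\psi\le(\Delta\psi)^2\le2|\nabla^2\psi|^2$. Since $0\le t^+-h(t)\le1/2$, it follows that
$$
D\le\int_Q(\det\nabla\boldsymbol u)^+\le D+\frac L2,\qquad 4D\le E\le2\int_Q|\nabla^2\psi|^2. \tag{1.2}
$$

### 1.2. Estimates by the det-grad functional

The first lemma uses only incompressibility. It can be applied in any rotated system of coordinates.

**Lemma 1.1.** *Let $I=(x_1,x_2)$, let $\boldsymbol v\in H^1_{\rm loc}(I\times\mathbb R)^2$ be divergence-free, and let $\lambda\in\mathbb R$. Suppose that $w\in H^1(I\times\mathbb R)$ has bounded support and that $w=v_1-\lambda$ a.e. on $\{w\ne0\}$. Then $F(x)=\int w^2\,dy$ satisfies*
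$$
F''=-2\int \mathbf 1_{\{w\ne0\}}\det\nabla\boldsymbol v\,dy \tag{1.3}
$$
*in distributions, and*
$$
\max F\le\max\{F(x_1),F(x_2)\}+\frac{|I|}2\int_{\{w\ne0\}}(\det\nabla\boldsymbol v)^+. \tag{1.4}
$$

*Proof.* We have $\nabla w=\mathbf 1_{\{w\ne0\}}\nabla v_1$ a.e., so $w\,\partial_yv_2=-ww_x$. For $\xi\in C_c^\infty(I)$, the Jacobian of $(\xi w,v_2)$ has integral zero. Hence
$$
\int_{\{w\neq0\}}\xi\det\nabla\boldsymbol v=-\int\xi'w\,\partial_yv_2=\int\xi'ww_x=-\frac12\int\xi''F.
$$
This is (1.3). Since $F$ is continuous on $\overline I$ and the Green function of $-d^2/dx^2$ on $I$ takes values in $[0,|I|/4]$, (1.4) follows. ∎

The do-nothing condition does not prescribe the velocity at the outlet. The next lemma controls it, and explains the number $3/2$ in the Convention.

**Lemma 1.2.** *Let $w=\psi-S$ and $G(x)=\int_0^1w_y^2\,dy$. Then*
$$
G(L)\le\frac{26}{27}\max G,\qquad\int_{Q\cap\{x>L-1/2\}}|\nabla^2w|^2\le C\max G.
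$$

*Proof.* Put $t=x-b$. The function $(t^+)^4w$ is admissible in (1.1), and its Hessian is orthogonal to that of $S$ because $S$ is cubic in $y$. Therefore, integrating over $0<t<3/2$,
$$
0=\int t^4|\nabla^2w|^2+4t^3\partial_x|\nabla w|^2+12t^2ww_{xx}.
$$
Integrating by parts in $x$ gives
$$
\int t^4|\nabla^2w|^2+\int_{\Gamma_{\rm out}}\Big(\frac{27}2w_y^2+\frac{27}2(w_x-w)^2+\frac92w^2\Big)
=\int 12t^2w_y^2-24t^2ww_{xx}+12w^2. \tag{1.5}
$$

Now $-24t^2ww_{xx}\le t^4w_{xx}^2+144w^2$. On almost every vertical section, $w$ and $w_y$ vanish at both ends and $w_y$ has mean zero. Wirtinger's inequalities give
$$
\int w^2dy\le\pi^{-2}G,\qquad \int w_{yy}^2dy\ge4\pi^2G.
$$
As $156/\pi^2<16$ and $4\pi^2>39$, we obtain
$$
\frac{27}2G(L)\le\max G\int_0^{3/2}(16+12t^2-39t^4)^+dt.
$$
The polynomial has one positive root $t_0<0.91$, and the integral equals $12.8t_0+1.6t_0^3<13$. This proves the first claim. For the second, use $-24t^2ww_{xx}\le\frac12t^4w_{xx}^2+288w^2$ in (1.5). ∎

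Fix a smooth cutoff $\chi(x)$ equal to $1$ for $x\le L-1/2$ and to $0$ for $x\ge L-1/4$. Define
$$
\hat\psi=S+\chi(\psi-S)\ \text{ in }Q,\qquad\hat\psi=S(y)\ \text{ in }\mathbb R^2\setminus Q.
$$
Then $\hat\psi-S\in H^2_0(Q)$.

**Proposition 1.3.** *There is $C_0=C_0(a,L)\ge1$ such that, for any number of obstacles, $M:=C_0(1+D)$ satisfies*
$$
|\hat\psi(z)-\hat\psi(z')|^2\le M|z-z'|\qquad(z,z'\in\mathbb R^2), \tag{1.6}
$$
$$
\int_Q|\nabla\hat\psi|^2+\int_{\mathbb R^2}|\det\nabla^2\hat\psi|+\int_Q|\det\nabla^2\psi|\le M. \tag{1.7}
$$
*Moreover,*
$$
|\boldsymbol u|\le C\sqrt M\quad\text{on the sections }x=a/4\text{ and }x=L-1, \tag{1.8}
$$
$$
\int_Q|\nabla^2\psi|^2\le C(1+E). \tag{1.9}
$$

*Proof.* Apply Lemma 1.1 on $(0,L)$ to $u_1$, extended by zero across the walls. Then $F(0)=6/5$ and $|\sqrt F-\sqrt G|\le\sqrt{6/5}$. Lemma 1.2 yields $F(L)\le\frac{27}{28}\max F+C$. By (1.4) and (1.2),
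$$
\max F+\max G\le C(1+D).
$$
Thus $\int\hat\psi_y^2\,dy\le C(1+D)$ on every vertical line.

By Lemma 1.2 and Poincaré's inequality in $y$, the squared $H^2$ norms of $\psi$ and $\hat\psi$ on $Q\cap\{x>L-1/2\}$ are at most $C(1+D)$. Hence $\int(\det\nabla^2\hat\psi)^+\le C(1+D)$. Since $\hat\psi_x\in H^1_0(Q)$, the integral of $\det\nabla^2\hat\psi$ is zero. This bounds both determinant terms in (1.7).

Next apply Lemma 1.1, rotated by a right angle, to $\hat\psi_x$. It gives $\int\hat\psi_x^2\,dx\le C(1+D)$ on every horizontal line. Integrating the two line estimates completes (1.7). Cauchy–Schwarz along one horizontal and one vertical segment gives (1.6).

In particular $|\hat\psi|\le\sqrt M$. The sections in (1.8) lie at a fixed distance from the obstacles, the inlet and the cutoff region. So (1.8) follows from the standard interior and flat-boundary estimates for biharmonic functions. Finally, $|\nabla^2\psi|^2=(\Delta\psi)^2-2\det\nabla^2\psi$, so (1.7) and $D\le E/4$ give (1.9). ∎

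## 2. A Cubic Bound for the Enstrophy

We build a competitor by flattening the stream function near the solid boundary and mollifying it. For $0<r\le r_0:=\min\{a,1\}/8$, let $K^r$ be the closed $r$-neighborhood of
$$
K\cup\big([a/2,b+1/4]\times\{0,1\}\big).
$$

**Lemma 2.1.** *If $|\hat\psi(K^r)\cap(0,1)|\le1/2$, then $E\le CMr^{-2}$.*

*Proof.* Let $Y=(0,1)\setminus\hat\psi(K^r)$ and $\Theta(s)=|Y\cap(-\infty,s)|/|Y|$. The function $\Theta$ is $2$-Lipschitz with values in $[0,1]$. The composition $\Theta\circ\hat\psi$ is constant on each component of $K^r$. It equals $0$ near the lower wall segment and $1$ near the upper one.

Take a standard mollifier $\eta_r$ of radius $r$, and a fixed $\zeta\in C_c^\infty(a/2,b+1/4)$ equal to $1$ on $[a,b]$. Then
$$
\phi=S+\zeta(x)\big(\eta_r*(\Theta\circ\hat\psi)-S\big)\in\mathcal A. \tag{2.1}
$$
By (1.7), $\int_Q|\nabla\phi|^2\le CM$ and $\int_Q|\nabla^2\phi|^2\le CMr^{-2}$. Minimality of $\psi$ and (1.2) finish the proof. ∎

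**Theorem 2.2.** *Every $\Omega\in\mathcal O_N$ satisfies $E\le CN^4(1+D)^3$.*

*Proof.* By (1.6), $\hat\psi(K^r)$ is covered by $N+2$ intervals of length $2\sqrt{Mr}$. Apply Lemma 2.1 with $r=\min\{r_0,\,(16(N+2)^2M)^{-1}\}$. ∎

**Remark 1.** Suppose instead that the Poiseuille profile is prescribed at both ends. Then every weak solution of the unforced stationary *Navier–Stokes* equations in $\Omega\in\mathcal O_N$ satisfies
$$
E\le C(1+\nu^{-1})N^4(1+D)^3.
$$
Indeed, now $F(L)=F(0)$, so (1.6) and (1.7) hold without the cutoff $\chi$ and without using the momentum equation. Take $r$ as in Theorem 2.2 and let $\boldsymbol v$ be the velocity of (2.1), so that $\|\nabla\boldsymbol v\|_\infty\le Cr^{-2}$. Testing with $\boldsymbol u-\boldsymbol v$ gives
$$
\nu\int\nabla\boldsymbol u:\nabla(\boldsymbol u-\boldsymbol v)=-\int(\boldsymbol u\cdot\nabla\boldsymbol v)\cdot(\boldsymbol u-\boldsymbol v)\le Cr^{-2}M,
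$$
and the claim follows.

## 3. Optimal Dependence on the Number of Obstacles

The proof of Theorem 2.2 lets each gap use the whole det-grad budget. To reach $N^2$, we show that different fast streams draw on disjoint parts of it.

### 3.1. Blow-up limits

Fix $N$ and a sequence $\Omega_n=Q\setminus K_n\in\mathcal O_N$ with $M_n\to\infty$. After passing to a subsequence, the values of $\psi_n$ on the obstacles converge in $[-\infty,\infty]$. Let $\mathcal C$ consist of $0$, $1$ and the finite limits. It has at most $N+2$ elements.

Put $R=[a/4,L-1]\times[0,1]$. For $z_n\in R$, define
$$
\Psi_n(z)=\hat\psi_n(z_n+z/M_n),\qquad Z_n=M_n\big((\mathbb R^2\setminus\Omega_n)-z_n\big).
$$
Proposition 1.3 gives
$$
|\Psi_n(z)-\Psi_n(z')|^2\le|z-z'|,\qquad\int|\det\nabla^2\Psi_n|\le M_n^{-1}. \tag{3.1}
$$

Suppose that $\psi_n(z_n)$ is bounded. Along a subsequence, $\Psi_n\to\Psi$ locally uniformly and $Z_n\to Z$ in the sense of Kuratowski, where $Z$ is closed and possibly empty. We call $(\Psi,Z)$ a *blow-up limit*.

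The inlet and the cutoff region escape to infinity, so $\Psi(Z)\subset\mathcal C$. Off $Z$ the convergence is locally smooth, $\Psi$ is biharmonic, and $\det\nabla^2\Psi=0$.

We first show that the no-slip condition leaves a trace in the limit, although no uniform energy bound is assumed.

**Lemma 3.1.** *Let $(\Psi,Z)$ be a blow-up limit. In some Cartesian coordinates, suppose that $Z$ contains the graph $\Gamma$ of a Lipschitz function $g$ over a nondegenerate compact interval $J$. Suppose also that, for some $\eta>0$, the set*
$$
O=\{x\in J,\ g(x)<y\le g(x)+\eta\}
$$
*is disjoint from $Z$. Then $\inf_O|\nabla\Psi|=0$.*

*Proof.* Assume that the infimum is positive, and let $T$ be the graph of $g+\eta$.

*Isolating one solid component.* Choose $(N+1)^2+1$ distinct interior points of $T$. From each, draw a segment towards a point of $Z_n$ that converges to the point of $\Gamma$ directly below. Stop the segment when it first meets $Z_n$. For large $n$ these segments are disjoint and almost vertical, and $T\cap Z_n=\emptyset$.

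On the sphere, $Z_n\cup\{\infty\}$ consists of at most $N+1$ disjoint closed discs. So $N+2$ of the segments end on the same disc $\Sigma_n$. Discard the other segments.

Collapsing $T$ and $\Sigma_n$ to points gives a graph with two vertices and $N+2$ parallel edges. Hence the $N+1$ spaces just below $T$ between consecutive segments belong to distinct faces. Each of the at most $N$ other discs lies in a single face. One of these $N+1$ faces, say $U_n$, therefore contains no point of $Z_n$. Its complement in the sphere is connected.

Along a subsequence, the two segments bordering $U_n$ start at fixed points of $T$. Choose a disc $B$ centered on $\Gamma$ such that $\overline{2B}$ lies strictly below $T$ and strictly between the verticals through those points. For large $n$ we have $\partial U_n\cap2B\subset\Sigma_n$. Each compact subset of $B\cap O$ eventually lies in $U_n$, since it can be joined to $T$ by vertical segments missing $Z_n$.

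*An upper bound for the energy.* Let $c_n$ be the value of $\Psi_n$ on $\Sigma_n$ near $\Gamma$, and put $w_n=(\Psi_n-c_n)\mathbf 1_{U_n}$ in $2B$. These functions are uniformly bounded and biharmonic in $U_n\cap 2B$. Moreover, $\zeta w_n\in H^2_0(U_n)$ for every $\zeta\in C_c^\infty(2B)$. Testing with $\zeta^4w_n$ gives Caccioppoli's inequality
$$
\int_B|\nabla^2w_n|^2\le C_B\int_{2B}w_n^2. \tag{3.2}
$$
The right side is bounded independently of $n$.

*A lower bound for the energy.* Let $B_r(z)\subset B$ with $z\in\Gamma$. For large $n$, the disc $B_{r/2}(z)$ meets $Z_n$. The connected complement of $U_n$ also contains $T$, so it meets every circle $\partial B_s(z)$ with $r/2<s<r$. Poincaré's inequality on these circles yields
$$
\int_{B_r(z)\setminus B_{r/2}(z)}|\nabla w_n|^2\le Cr^2\int_{B_r(z)}|\nabla^2w_n|^2.
$$
A fixed fraction of the annulus lies in $O$, where $\nabla w_n\to\nabla\Psi$ pointwise. By Fatou's lemma,
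$$
\liminf_n\int_{B_r(z)}|\nabla^2w_n|^2\ge c_*>0,
$$
with $c_*$ independent of $z$ and $r$. There are arbitrarily many disjoint discs of this kind, which contradicts (3.2). ∎

**Proposition 3.2.** *In suitable Cartesian coordinates, every blow-up limit has the form $\Psi=f(y)$ with $f\in C^{1,1}(\mathbb R)$. Each component of $\{f'\ne0\}$ is a bounded interval $(y_-,y_-+H)$ on which*
$$
f(y)=c+(c'-c)S\Big(\frac{y-y_-}H\Big),\qquad c,c'\in\mathcal C,\quad H\ge(c'-c)^2>0. \tag{3.3}
$$
*Inside the corresponding open strip, $Z$ lies on finitely many horizontal lines and contains no segment.*

We call such a strip a *layer*, and the open interval between $c$ and $c'$ its *range*.

*Proof.* *The rulings are streamlines.* Near a point outside $Z$ where $\nabla^2\Psi\neq0$, the Hessian has rank one. The fibers of $\nabla\Psi$ are then straight segments in the direction of its kernel, as in [1]. Indeed, the image of $\nabla\Psi$ is locally a curve. By symmetry of the Hessian, the kernel is normal to that curve, so it is constant along each fiber.

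We claim that the kernel is orthogonal to $\nabla\Psi$. Suppose not. Parametrize the level curve $\{\Psi=s_0\}$ locally by $z(t)$, and choose a kernel vector $e(t)$ with $e(t)\cdot\nabla\Psi(z(t))=1$. Put
$$
X(t,s)=z(t)+(s-s_0)e(t).
$$
The Jacobian of $X$ is affine in $s$ and nonzero at $s_0$. On a smaller $t$-interval, it is therefore nonzero either for all $s\ge s_0$ or for all $s\le s_0$. The two cases are symmetric, and we take the first.

By analyticity,
$$
\Psi(X(t,s))=s,\qquad\nabla\Psi(X(t,s))=\nabla\Psi(z(t))\ne0
$$
until the ray first meets $Z$. By the Hölder bound in (3.1), it does so at a finite parameter $s_*(t)$, and $s_*(t)\in\mathcal C$.

The function $s_*$ is lower semicontinuous and takes finitely many values, so it is constant on some interval. There $X$ is a local diffeomorphism that maps $\{s=s_*\}$ into $Z$. It maps the side $\{s<s_*\}$ into the complement of $Z$, where $|\nabla\Psi|$ stays bounded away from zero. This contradicts Lemma 3.1 and proves the claim.

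*The streamlines are parallel.* We now have $\nabla^2\Psi\,\nabla^\perp\Psi=0$ off $Z$. Consider a point where $\Psi\notin\mathcal C$ and $\nabla\Psi\ne0$. Its streamline never meets $Z$, so it is a complete straight line along which $\nabla\Psi$ is constant.

Two such lines cannot cross, so we may take them all horizontal. Then $\Psi_x=0$ on $\{\Psi\notin\mathcal C\}$. Since $\Psi$ is continuous and $\mathcal C$ is finite, $\Psi=f(y)$.

*The profile.* Near a point where $f\notin\mathcal C$ and $f'\ne0$, the function $f$ is a nonconstant polynomial of degree at most three. Let $(y_-,y_+)$ be the maximal interval on which it equals that polynomial. This interval is bounded by (3.1).

The lines $y=y_\pm$ lie in $Z$, since otherwise analyticity would extend the interval. Thin strips just inside them miss $Z$, because $f\notin\mathcal C$ there. By Lemma 3.1, the derivative of the polynomial vanishes at $y_\pm$. This gives (3.3), with the bound on $H$ coming from (3.1).

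These intervals are disjoint and their lengths are bounded below. Between them $f$ is constant. Hence $f\in C^{1,1}$, with
$$
|f''|\le6\max\{|c-c'|^{-3}:c,c'\in\mathcal C,\ c\ne c'\}. \tag{3.4}
$$
The last assertion follows from $\Psi(Z)\subset\mathcal C$ and Lemma 3.1. ∎

**Lemma 3.3.** *Give the functions $\Psi$ arising in blow-up limits the topology of locally uniform convergence. Then $\Psi\mapsto\nabla\Psi(0)$ is continuous. On the set where $\nabla\Psi(0)\ne0$, the range of the layer containing $0$ is locally constant.*

*Proof.* By (3.4), if $\Psi^j\to\Psi$ locally uniformly, then the convergence holds in $C^1_{\rm loc}$.

Suppose that $\nabla\Psi(0)\ne0$. For large $j$, a fixed disc about $0$ lies in one layer of $\Psi^j$. The widths of these layers are bounded below by (3.3). They are bounded above because $|\nabla\Psi^j(0)|\le3|c_j'-c_j|/(2H_j)$.

Along any subsequence with constant range, we may assume that the directions, positions and widths converge. Near $0$, the limit $\Psi$ is then a cubic of the form (3.3) with that same range. A cubic determines its range through its critical values. As there are finitely many possible ranges, the claim follows. ∎

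### 3.2. The flux carried by fast streamlines

Set $\lambda=50\operatorname{diam}Q$. This number does not depend on $N$.

**Proposition 3.4.** *For each $N$ there is $M_0(N)$ such that every $\Omega\in\mathcal O_N$ with $M\ge M_0(N)$ satisfies*
$$
\big|\psi(\{z\in R\cap\Omega:|\boldsymbol u(z)|>2\lambda M\})\cap(0,1)\big|\le\frac14.
$$

*Proof.* Suppose this fails along a sequence with $M_n\to\infty$, and define $\mathcal C$ as above.

*Choosing a stream.* Call $z\in R\cap\Omega_n$ *marked* if
$$
|\boldsymbol u_n(z)|>2\lambda M_n,\qquad\psi_n(z)\in(0,1),\qquad\operatorname{dist}(\psi_n(z),\mathcal C)\ge\frac1{16(N+2)}.
$$
The values of $\psi_n$ at marked points form a set of measure greater than $1/8$.

Consider the components $V$ of $\{z\in R\cap\Omega_n:|\boldsymbol u_n|>\lambda M_n\}$ that contain a marked point. By (1.8), they are open for large $n$. They are disjoint, and
$$
\sum_V|\psi_n(V)|>\frac18,\qquad\sum_V\int_V(\det\nabla\boldsymbol u_n)^+\le M_n.
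$$
So one of them, $V_n$, satisfies
$$
\int_{V_n}(\det\nabla\boldsymbol u_n)^+\le8M_n|\psi_n(V_n)|. \tag{3.5}
$$

Take a blow-up limit $(\Psi,Z)$ at marked points $z_n\in V_n$. Then $\Psi(0)\notin\mathcal C$ and $|\nabla\Psi(0)|\ge2\lambda$. The origin therefore lies in a layer. Denote its width by $H$ and its range by $(c,c')$, and put $q=c'-c$.

*The stream keeps its range.* We claim that $\psi_n(V_n)\subset(c,c')$ for large $n$. Otherwise, along a subsequence, there is a path $\Pi_n\subset V_n$ that starts at $z_n$ and is stopped when $\psi_n$ first reaches $\{c,c'\}$. By (1.6), $M_n\operatorname{diam}\Pi_n$ is bounded away from zero.

The functions $\hat\psi_n(z+\cdot/M_n)$ with $z\in\Pi_n$ form a compact connected set. These sets lie in one compact metric space, namely the functions that satisfy the Hölder bound in (3.1) and take a value in $[c,c']$ at $0$. A subsequence therefore has a connected Hausdorff limit $\mathcal L$. Each element of $\mathcal L$ arises in a blow-up limit, and $\Psi\in\mathcal L$.

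Let $\widetilde\Psi\in\mathcal L$, with corresponding set $\widetilde Z$, and suppose that $\nabla\widetilde\Psi(0)\neq0$. By the last assertion of Proposition 3.2, arbitrarily small circles surround $0$ and miss $\widetilde Z$. The rescaled paths cross these circles, and the gradients converge uniformly on each of them. Thus $|\nabla\widetilde\Psi(0)|\ge\lambda$.

On $\mathcal L$, the continuous function $\widetilde\Psi\mapsto|\nabla\widetilde\Psi(0)|$ therefore omits $(0,\lambda)$. By connectedness it never vanishes. Lemma 3.3 now shows that, for every element of $\mathcal L$, the origin lies in a layer of range $(c,c')$. But the endpoints of the paths produce an element with $\widetilde\Psi(0)\in\{c,c'\}$. This contradiction proves the claim.

*The cost of the stream.* Rotate the coordinates so that $\Psi=f(y)$ is increasing in the layer. The maximum of $f'$ in the layer is $v_*=3q/(2H)\ge2\lambda$. On the middle half of the layer, $f'\ge3v_*/4$, and hence $f'-\lambda\ge v_*/4$.

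Choose a compact vertical segment inside the layer that misses $Z$, crosses the middle half and meets the line $y=0$. Join it to the origin along that line, which also misses $Z$. By concavity of $f'$, we have $f'\ge3\lambda/2$ on both segments. For large $n$ they therefore lie in the rescaled set $V_n$.

The function $(u_{n,1}-\lambda M_n)^+$ has zero trace on the boundary of $\Omega_n\cap\operatorname{int}R$. Inside that set it is continuous and vanishes on $\partial V_n$. Hence
$$
w=(u_{n,1}-\lambda M_n)^+\mathbf 1_{V_n}\in H^1(\mathbb R^2).
$$
The integral of $w^2$ over the line carrying the vertical segment is at least
$$
M_n\Big(\frac H2\cdot\frac{v_*^2}{16}-o(1)\Big)\ge M_n\Big(\frac{3\lambda q}{32}-o(1)\Big).
$$
Apply (1.4) to the velocity of $\hat\psi_n$. By (3.5) and the claim, the same integral is at most $4qM_n\operatorname{diam}Q$. Since $3\lambda/32>4\operatorname{diam}Q$, this is a contradiction. ∎

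**Theorem 3.5.** *There is $C=C(a,L)$, and for each $N$ there is $C_N=C_N(a,L)$, such that*
$$
E(\Omega)\le CN^2D(\Omega)^3+C_N\qquad\text{for all }\Omega\in\mathcal O_N.
$$

*Proof.* Put $r=(16\lambda(N+2)M)^{-1}$, and enlarge $M_0(N)$ so that $r\le r_0$ whenever $M\ge M_0(N)$. If $M<M_0(N)$, Theorem 2.2 gives $E\le C_N$. Assume therefore that $M\ge M_0(N)$.

Consider one of the obstacles or wall segments defining $K^r$. Join it, by segments of length at most $r$, to a maximum point and a minimum point of $\hat\psi$ on its closed $r$-neighborhood. In this way $\hat\psi(K^r)$ is covered by the images of at most $2(N+2)$ segments.

On each segment, the points outside $\Omega$ contribute finitely many values. The points of $\Omega$ where $|\boldsymbol u|\le2\lambda M$ contribute a set of measure at most $2\lambda Mr$. All remaining points are covered by Proposition 3.4. Thus
$$
|\hat\psi(K^r)\cap(0,1)|\le\frac14+4(N+2)\lambda Mr=\frac12.
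$$
Lemma 2.1 gives $E\le CN^2M^3$, and the theorem follows. ∎

## 4. Extremal Examples

Fix the fluid area $m$, with $0<L-m<b-a$. In this section constants may also depend on $m$.

### 4.1. Construction of the obstacles

Two small constants are chosen in the proof below, first $\epsilon\in(0,1)$ and then $c_0$. Take integers $N,k\ge1$ and
$$
0<\delta\le c_0\min\{N^{-3},k^{-1}\},\qquad\sigma=(k\delta/\epsilon)^{1/3}\le1. \tag{4.1}
$$
On $I=[a,a+\ell]$ put $\xi(x)=\sin^2(\pi k(x-a)/\ell)$, and put $\xi=0$ elsewhere. Define the $C^{1,1}$ functions
$$
\tau=(\sigma^2+\xi)^{1/2},\qquad H=\delta\tau^{-2},\qquad\mu=(\sigma/\tau)^3\le1.
$$
Over $I$, the fluid occupies the $N+1$ gaps
$$
0<s_j<1,\qquad s_j=\frac{y-\frac jN(1-H(x))}{H(x)},\qquad j=0,\dots,N.
$$
The closed regions between consecutive gaps are the $N$ obstacles. Each gap has $k$ throats of width about $\delta$.

The mean of $H$ over $I$ does not depend on $\ell$, and $(N+1)\max H\le2c_0^{1/3}$. For small $c_0$ we can therefore choose $\ell\in[L-m,b-a]$ so that the obstacles have total area $L-m$. Denote the resulting domain by $\Omega_{N,k,\delta}$.

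We have $|\tau'|\le Ck$, $|\tau''|\le Ck^2/\tau$ and $kH/\tau=\epsilon\mu$. Consequently, with $C$ independent of $\epsilon$,
$$
|H'|\le C\epsilon\mu,\qquad H|H''|\le C\epsilon^2\mu^2,\qquad\mu^2H^{-3}=\frac{k^2}{\epsilon^2\delta},\qquad\frac\delta2\le H\le\frac{\epsilon\sigma}k. \tag{4.2}
$$

**Theorem 4.1.** *Under (4.1), the domain $\Omega_{N,k,\delta}\in\mathcal O_N$ has area $m$, satisfies $P\le CN$, and has*
$$
E\asymp\frac1{N\delta^3},\qquad D\asymp\frac{k^2}{N\delta}.
$$
*The constants are independent of $N$, $k$ and $\delta$.*

*Proof.* The perimeter bound follows from (4.2).

Let $W=\mu^{-2}$, which equals $1$ outside $I$. It satisfies $H|W'|\le C\epsilon W$ and $H^2|W''|\le C\epsilon^2W$. Suppose that $\varrho\in H^2(Q)$ vanishes with its gradient on the obstacles and the walls. Poincaré's inequality across each gap gives
$$
\|\mu\nabla^2(W\varrho)-\mu^{-1}\nabla^2\varrho\|_2\le C\epsilon\|\mu^{-1}\nabla^2\varrho\|_2\le\tfrac12\|\mu^{-1}\nabla^2\varrho\|_2, \tag{4.3}
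$$
where the last inequality fixes $\epsilon$. The constants below may depend on $\epsilon$, but not on $c_0$.

*The enstrophy.* Fix $\chi_0\in C_c^\infty(0,L)$ equal to $1$ on $[a,b]$. For real numbers $q_j$ with $\sum q_j=1$, put $\kappa=\sum q_j^2$ and
$$
\phi=S(y)+\chi_0(x)\Big(\sum_{j=0}^Nq_jS(s_j)-S(y)\Big)\in\mathcal A.
$$
For $x\in I$, direct differentiation and (4.2) give
$$
\int\phi_y^2dy=\frac{6\kappa}{5H},\qquad\int\phi_{yy}^2dy=\frac{12\kappa}{H^3},\qquad\int(\mu^{-2}\phi_{xy}^2+\mu^{-4}\phi_{xx}^2)\,dy\le\frac{C\kappa}{H^3}. \tag{4.4}
$$
For $x\notin I$, where $H$ is constant and $\mu=1$, we have
$$
\int|\nabla^2\phi|^2dy\le C\kappa H^{-3}. \tag{4.5}
$$
The choice $q_j=1/(N+1)$ and minimality yield $\int|\nabla^2\psi|^2\le CN^{-1}\delta^{-3}$.

From now on, let $q_j$ be the flux of the true solution through the $j$th gap. On each vertical section of a gap, the cubic minimizes $\int\phi_{yy}^2dy$ for its boundary data. Hence
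$$
\int_Q|\nabla^2\psi|^2\ge12\kappa\int_IH^{-3}\ge c\kappa\delta^{-3}.
$$
Since $\kappa\ge1/(N+1)$, we get $\kappa\asymp1/N$ and $\int|\nabla^2\psi|^2\asymp N^{-1}\delta^{-3}$. For small $c_0$, (1.2) and (1.9) give the assertion on $E$.

*The error of the approximation.* Put $\Lambda=\kappa k^2/\delta$. By (4.2), (4.4) and (4.5),
$$
\|\mu^{-1}\phi_{xx}\|_2^2+\|\mu\phi_{yy}\|_2^2\le C\Lambda. \tag{4.6}
$$
The difference $\varrho=\psi-\phi$ vanishes with its gradient on the obstacles, the walls and the inlet. So $\varphi=W\varrho$ is admissible in (1.1).

Since $\phi_x\in H^1_0(Q)$, we have $\int\phi_{xy}\varphi_{xy}=\int\phi_{xx}\varphi_{yy}$. Since $\phi$ is cubic across each gap, $\int\phi_{yy}\varphi_{yy}\,dy=0$ for a.e. $x\in I$. Therefore
$$
\int_Q\nabla^2\varrho:\nabla^2\varphi=-\int_Q\phi_{xx}(\varphi_{xx}+2\varphi_{yy})-\int_{Q\cap\{x\notin I\}}\phi_{yy}\varphi_{yy}.
$$
Write $X=\|\mu^{-1}\nabla^2\varrho\|_2$. By (4.3), the left side is at least $X^2/2$. By (4.3) and (4.6), the right side is at most $C\sqrt\Lambda\,X$. Hence
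$$
\|\mu^{-1}\nabla^2\varrho\|_2^2\le C\Lambda. \tag{4.7}
$$

*The upper bound for $D$.* We have $(\det\nabla^2\psi)^+\le|\psi_{xx}\psi_{yy}|$ and $\mu\le1$. So (4.6) and (4.7) give
$$
D\le\|\mu^{-1}\psi_{xx}\|_2\,\|\mu\psi_{yy}\|_2\le C\Lambda.
$$

*The lower bound for $D$.* On $I$, compare $F=\int\psi_y^2dy$ with
$$
F_0=\int\phi_y^2dy=\frac{6\kappa}{5\delta}(\sigma^2+\xi).
$$
We have $\int_IF_0\le C\Lambda/k^2$. Poincaré's inequality, (4.2) and (4.7) give $\int_{I\times(0,1)}\varrho_y^2\le C\sigma^2\Lambda/k^2$. It follows that $\|F-F_0\|_{L^1(I)}\le C\sigma\Lambda/k^2$.

Test (1.3) with $\xi$, which satisfies $0\le\xi\le1$ and $|\xi''|\le Ck^2$. This yields
$$
D+\frac L2\ge-\frac12\int_I\xi''F\ge\frac{3\kappa}{5\delta}\int_I(\xi')^2-C\sigma\Lambda=\Big(\frac{3\pi^2}{10\ell}-C\sigma\Big)\Lambda.
$$
Finally, $\sigma\le(c_0/\epsilon)^{1/3}$ and $\Lambda\ge1/(2c_0)$. For small $c_0$ we conclude that $D\ge c\Lambda$. ∎

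### 4.2. Consequences for the optimization problem

**Corollary 4.2.** *Both statements below hold within the domains of area $m$.*

*(i) Uniformly in $N$,*
$$
\limsup_{\Omega\in\mathcal O_N,\ D(\Omega)\to\infty}\frac{E(\Omega)}{D(\Omega)^3}\asymp N^2.
$$

*(ii) For every sufficiently large $e$ and every $d\in[e^{1/3},e]$, there is $\Omega\in\mathcal O_1$ with $P\le C$, $E\asymp e$ and $D\asymp d$.*

*Proof.* For (i), combine Theorem 3.5 with Theorem 4.1, taking $k=1$ and $\delta\to0$. For (ii), take $N=1$, $\delta=e^{-1/3}$ and $k=\max\{1,\lfloor c_0\sqrt{d\delta}\rfloor\}$. ∎

**Corollary 4.3.** *Let $\alpha,\gamma_1,\gamma_2\ge0$ with $\gamma_1+\gamma_2>0$. Let $\mathcal G_\delta$ be the infimum of $\mathcal G$ over the domains in $\mathcal O_1$ of area $m$ with $\operatorname{dist}(K,\Gamma_{\rm w})\ge\delta$. For all sufficiently small $\delta$, depending also on the weights,*
$$
-\mathcal G_\delta\asymp(\gamma_1+\gamma_2)\delta^{-3}.
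$$
*The same holds if any finite number of obstacles is allowed.*

*Proof.* For each such domain, $S(y)+\chi_0(x)(S(y/\delta)-S(y))$ belongs to $\mathcal A$. Hence $4D\le E\le C\delta^{-3}$. Conversely, $\Omega_{1,k,2\delta}$ with $k=\lfloor c_0/(2\delta)\rfloor$ is admissible, and it has $P\le C$ and $D\asymp E\asymp\delta^{-3}$. ∎

**Remark 2.** The existence theorem of [9] uses a uniform cone property, together with an energy estimate in terms of a lifting of the inflow that vanishes on the obstacle. Corollary 4.3 shows that the theorem does not extend to all Lipschitz obstacles disjoint from the walls. In that class the infimum is $-\infty$ for every perimeter weight, even if only one of the two vortex functionals is used.

## 5. Conclusion

For a bounded number of obstacles kept away from the inlet and outlet as in the Convention, we have determined the possible large values of the two vortex functionals up to constant factors. The det-grad functional can have any order between the cube root of the enstrophy and the enstrophy itself, and no other order occurs. The best asymptotic constant in the cubic bound is of order $N^2$.

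Some questions remain. The additive constant $C_N$ comes from compactness and is not explicit, and we do not claim that the outlet distance $3/2$ is necessary. We also do not know whether $D$ controls $E$ uniformly in the number of obstacles. The choice $k=1$, $\delta=c_0N^{-3}$ in Theorem 4.1 gives $E\asymp D^4$, so any power bound of that kind needs an exponent of at least four.
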